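# Pattern Entropy Below the Cube-Root Scale: A Universal Correction for Convex and Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern of a sequence records which of its symbols are equal and forgets their names. For every i.i.d. source whose sorted probabilities form a convex or a concave sequence, the entropy of the length-$n$ pattern is determined here to within $O(n^{1/6}\ln^{5/2}n)$. The alphabet and the source entropy may be infinite. The formula consists of an explicit series and a correction that can be of order $n^{1/3}$. The correction sums one universal function over the gaps between the square roots of the expected letter counts. For arbitrary sources the same formula holds with an error that depends on the irregularity of these gaps. The universal function is defined by a limit, and its slope at zero is shown to be $(\zeta(3/2)-1)/(4\sqrt\pi)$. Three-term expansions of the entropy decrease follow for Zipf distributions, and for the linear distribution on $k$ letters when $n^{1/3}\ll k\ll n^{1/2}$.

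## 1 Introduction

Patterns entered information theory through compression over unknown alphabets [1], [2]. The pattern $\Psi^n$ of a sequence $X^n$ is obtained by renaming its first letter 1, its second distinct letter 2, and so on. Thus *banana* has pattern 123232. For an independent and identically distributed (i.i.d.) source $\theta$, the entropy $H_\theta(\Psi^n)$ is the benchmark for every pattern code. It is difficult to evaluate, because the probability of a pattern is a sum over all assignments of letters to indices.

The pattern entropy rate of a discrete i.i.d. source equals the source entropy [3], [4]. Shamir bounded the block entropy by grouping letters of nearly equal probability [5], and applied the bounds to specific distributions in [6]. For the Zipf distribution with exponent $s$, the decrease $nH_\theta(X)-H_\theta(\Psi^n)$ was found to be of order $n^{1/s}\ln n$, with different constants in the two bounds. For the linear distribution on $k$ letters, it was found to first order on both sides of a transition at $k\approx n^{1/3}$.

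A second line of work compares a randomly permuted vector of independent observations with its i.i.d., or mean-field, approximation. Han and Niles-Weed [7] and Liang and Han [8] bound the divergence between the two. Han, Niles-Weed, Shen and Wu [9] show that, in distribution estimation under Poisson sampling, the approximation costs at most $n^{-2/3}$ per symbol, up to logarithmic factors. Over a block this is the scale $n^{1/3}$. These results bound the mean-field error at that scale but do not evaluate it.

This paper evaluates the error for pattern entropy. If $\theta_1\ge\theta_2\ge\cdots$ is convex or concave, then

$$H_\theta(\Psi^n)=A_\theta(n)-\sum_i\delta\Big(2\sqrt{n\theta_i}-2\sqrt{n\theta_{i+1}}\Big)+O\big(n^{1/6}\ln^{5/2}n\big).\tag{1}$$

Here $A_\theta(n)$ is an explicit mean-field series, and the function $\delta$ depends on neither the source nor $n$. The contribution is the second term. It is valid both where letters are easily told apart and where polynomially many of them have nearly the same probability. All five families of distributions in [6] satisfy the hypothesis.

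The function $\delta$ is the divergence per point between a lattice with Gaussian displacements and a Poisson process. Its slope at zero is a limit of log-determinants. Determinantal approximations of permanents appear in [10] and [8]. Related infinite-volume matching problems are studied in [11] and [12], the latter giving a low-density entropy expansion for Poisson locations.

The derivation rests on two estimates whose dependence on the density of letters is only logarithmic. One bounds the effect of cutting the alphabet in two. The other bounds the effect of perturbing the count distributions multiplicatively. Both use the random-order entropy method of Radhakrishnan [13], Cuckler and Kahn [14], and Anari and Rezaei [15].

Section 2 sets up notation. Section 3 states the general formula, and Section 4 applies it to specific distributions. Sections 5 and 6 contain the proofs.

## 2 Preliminaries

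Entropies are in nats. The constants in $C$ and $O(\cdot)$ are absolute, except in Sections 4 and 6, where they may depend on a fixed exponent of the distribution. In proofs, $n$ is assumed large. Let $\varphi$ be the standard normal density, and let $g(r)=r\ln r-r+1$.

The alphabet is finite or countable, with $\theta_1\ge\theta_2\ge\cdots>0$. Define the means, *positions* and *gaps*

$$\lambda_i=n\theta_i,\qquad z_i=2\sqrt{\lambda_i},\qquad d_i=z_i-z_{i+1}.\tag{2}$$

With $\bar d_i=\max(d_i,n^{-2})$, define the *length* and the *roughness*

$$L=1+\sum_i\min(1,d_i),\qquad V=1+\sum_{i:\,\lambda_{i+2}\ge1}\Big|\ln\frac{\bar d_{i+1}}{\bar d_i}\Big|.\tag{3}$$

At most $n^{1/3}$ positions exceed $2n^{1/3}$, so $L\le1+3n^{1/3}$. For a set $S$ of consecutive letters, $L(S)$ is defined in the same way from the gaps inside $S$.

Let $N_i\sim\mathrm{Poi}(\lambda_i)$ be independent. Put $p_i(j)=P(N_i=j)$ and $\mu_j=\sum_ip_i(j)$ for $j\ge1$. The mean-field series is

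$$A_\theta(n)=n\ln\frac ne+\sum_{j\ge1}\mu_j\ln\frac{e}{j!\,\mu_j}.\tag{4}$$

It converges for every source. If $H_\theta(X)<\infty$, expanding $H(N_i)$ gives

$$nH_\theta(X)-A_\theta(n)=\sum_iH(N_i)+\sum_{j\ge1}\mu_j\ln\frac{\mu_j}{e}.\tag{5}$$

A *family* $S$ is a collection of sub-probability densities $p_i$ on a common space, with $\mu=\sum_ip_i$ integrable. Each letter $i$ independently emits one point with density $p_i$, or emits nothing with probability $u_i=1-\int p_i$. Let $D(S)$ be the Kullback–Leibler divergence of the resulting unlabeled configuration from the Poisson process of intensity $\mu$. Two kinds of families are used:

- *count families*, with $p_i(j)$ on $j\ge1$ as above;
- *Gaussian families*, with $p_i(y)=\varphi(y-z_i)$.

By data processing, $D$ is subadditive over disjoint unions. It does not increase if all points pass independently through the same channel, or if the points in a fixed set are deleted.

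For a family of $k<\infty$ letters, list the points in uniformly random order as $Y=(Y_a)$. Let $\pi(a)$ be the letter that emitted $Y_a$, and put $q_i=p_i/\mu$. Comparing the density of $(\pi,Y)$ with the Poisson density of $Y$ gives

$$D(S)=H(\pi\mid Y)+\sum_i\int p_i\ln q_i+\int\mu+\sum_iu_i\ln u_i.\tag{6}$$

The Alicki–Fannes inequality [16] states that changing a joint law by $\eta\le1$ in $L^1$ changes the conditional entropy of an $r$-valued variable by at most $4\eta\ln r+2h_2(\eta)$, where $h_2$ is the binary entropy. Given $Y$, the variable $\pi$ has at most $k!$ values. The second term of (6) is $-k$ times the conditional entropy of a uniformly chosen letter given its point, with silent letters merged into one value. Hence

$$\sum_i\|p_i-p_i'\|_1\le\eta\le\tfrac14\quad\Longrightarrow\quad|D(S)-D(S')|\le Ck\ln(ek)\sqrt\eta.\tag{7}$$

For Gaussian densities, and for Poisson laws with $j=0$ included,

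$$\int\sqrt{p_ip_l}=e^{-(z_i-z_l)^2/8}.\tag{8}$$

The total variation distance between consecutive letters is therefore at most $\min(1,d_i)$, which gives

$$\int\max_{i\in S}p_i\le L(S).\tag{9}$$

## 3 General Formula

Let $D_m(d)$ be the divergence of the Gaussian family with positions $d,2d,\dots,md$. By subadditivity, the limit

$$\delta(d)=\lim_{m\to\infty}\frac{D_m(d)}m\tag{10}$$

exists for $d>0$. Put $\delta(0)=0$.

**Theorem 1.** *For every discrete i.i.d. source and every $n\ge3$,*

$$H_\theta(\Psi^n)=A_\theta(n)-\sum_i\delta(d_i)+O\big(\sqrt{LV}\,\ln^2n+\ln^4n\big).\tag{11}$$

**Corollary 1.** *If $\theta_i-\theta_{i+1}$ is monotone in $i$, then $V=O(\ln n)$. The error in (11) is then*

$$O\big(\sqrt L\,\ln^{5/2}n+\ln^4n\big)=O\big(n^{1/6}\ln^{5/2}n\big).$$

**Theorem 2.** *The function $\delta$ is nondecreasing. For all $d>0$ and $m\ge1$,*

$$0\le D_m(d)-m\delta(d)\le C\ln^{3/2}(2+1/d),\tag{12}$$

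$$0\le1-\delta(d)\le Ce^{-d^2/8},\tag{13}$$

$$\delta(d)=c_*d+O(d^{5/4}),\qquad c_*=\frac{\zeta(3/2)-1}{4\sqrt\pi}\approx0.2274.\tag{14}$$

*In particular, $\delta(d)=\Theta(\min(1,d))$.*

The correction in (11) is thus of order $L-1$. Under Corollary 1, it is found to within its square root, up to logarithmic factors. An isolated letter contributes one nat. A crowded stretch of the alphabet contributes about $c_*$ per unit of position, however many letters it holds. For intermediate gaps, (12) approximates $\delta$ by finite-dimensional Gaussian integrals.

Some restriction on roughness is necessary. An example at the end of Section 5 shows that without one, the error in (11) can be of order $n^{1/3}$.

## 4 Formulas for Some Distributions

### 4.1 Uniform Distributions

For the uniform distribution on $k$ letters, all gaps vanish and $L=V=1$. With $\bar K=k(1-e^{-n/k})$, Theorem 1 reads

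$$H_\theta(\Psi^n)=(n-\bar K)\ln k+\bar K-ne^{-n/k}+O(\ln^4n).$$

For fixed $n/k$, this agrees with the lower bound in [6, Theorem 3].

### 4.2 Monotonic Distributions

#### 4.2.1 A Slowly Decaying Distribution

The following source has infinite entropy when $\gamma\le1$.

**Theorem 3.** *Fix $\gamma>0$, and let $\theta_i=c/(i\ln^{1+\gamma}i)$ for $i\ge2$, where $c$ is the normalizing constant. As $n\to\infty$,*

$$H_\theta(\Psi^n)=A_\theta(n)-(1+o(1))\Big(\frac{3^{1+\gamma}c\,n}{\ln^{1+\gamma}n}\Big)^{1/3}\int_0^\infty\delta(u^{-3/2})\,du.$$

#### 4.2.2 The Zipf Distribution

Fix $s>1$, and put

$$\alpha=\frac1s,\qquad a_n=\Big(\frac n{\zeta(s)}\Big)^{1/s},\qquad b_n=\Big(\frac{s^2n}{\zeta(s)}\Big)^{1/(s+2)},\qquad w_j=\frac{\alpha\,\Gamma(j-\alpha)}{j!}.$$

Define also

$$\sigma(d)=\int\varphi(y)\ln\Big(d\sum_{l\in\mathbb Z}\varphi(y-ld)\Big)dy.$$

This is the divergence of a normal variable modulo $d$ from the uniform law. It is nonnegative, it is $O(e^{-1/d^2})$ as $d\to0$, and it is $O(\ln d)$ as $d\to\infty$.

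**Theorem 4.** *Let $\theta_i=i^{-s}/\zeta(s)$ with $s>1$ fixed. As $n\to\infty$,*

$$nH_\theta(X)-H_\theta(\Psi^n)=\Gamma(1-\alpha)\,a_n\ln a_n+B_s\,a_n+(C_s+o(1))\,b_n,$$

*where*

$$B_s=\sum_{j\ge1}w_j\Big[j-1-j\frac{\Gamma'(j-\alpha)}{\Gamma(j-\alpha)}+\ln\big(\alpha\Gamma(j-\alpha)\big)\Big],$$

$$C_s=\int_0^\infty(\delta+\sigma)\big(u^{-1-s/2}\big)\,du\in(0,\infty).$$

For $s=2$ the leading coefficient is $\sqrt\pi\approx1.772$, which [6] places between $1.465$ and $1.889$. The third term comes from the ranks at which neighboring letters begin to be confused. Up to a logarithmic factor, this is the scale found by Dyer and Owen [17] for correct ranking of Zipf counts.

#### 4.2.3 The Linear Distribution

Let $\theta_i=(2i-1)/k^2$ for $1\le i\le k$, listed here in increasing order. Corollary 1 covers every $k$. This includes the transition $k=\Theta(n^{1/3})$ left out in [6, Theorem 7], where the correction is $\Theta(n^{1/3})$. Above the transition, there is a range in which all three leading terms have closed forms.

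**Theorem 5.** *For the linear distribution, if $k/n^{1/3}\to\infty$ and $k/n^{1/2}\to0$, then*

$$nH_\theta(X)-H_\theta(\Psi^n)=\frac k2\ln\frac{k^3}{n}+k\ln\frac{\sqrt\pi}{e}+\big(\zeta(3/2)-1+o(1)\big)\sqrt{\frac n{2\pi k}}.$$

## 5 General Formula - Proofs

### 5.1 Stability of the Divergence

In Lemmas 1 and 2, $S$ consists of $k$ probability densities. Put

$$P_{ai}=P(\pi(a)=i\mid Y),\qquad q_{ai}=q_i(Y_a)=P(\pi(a)=i\mid Y_a).$$

Both matrices have unit row sums, so one may define

$$I(S)=E\sum_{a,i}q_{ai}\,g(P_{ai}/q_{ai})=E\sum_{a,i}P_{ai}\ln\frac{P_{ai}}{q_{ai}}.$$

Comparisons between these two posteriors are also central in [7]–[9].

**Lemma 1.** *Let $\Omega=\ln(ek)\int\max_ip_i$. Then $D(S)\le\Omega$ and $I(S)\le2e^3\Omega$.*

**Proof:** For $0<x\le1$ let

$$\beta(x)=1+\int_0^1\ln\big(x+\tau(1-x)\big)\,d\tau=\frac{x\ln(1/x)}{1-x}.$$

The function $\beta$ increases to 1, the ratio $\beta(x)/x$ decreases, and $\beta(x)\le x\ln(e/x)$. Since $(q_i)$ has entropy at most $\ln k$,

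$$E\sum_{a,i}P_{ai}\beta(q_{ai})=\sum_i\int p_i\beta(q_i)\le\Omega.\tag{15}$$

Let $R$ be either $q$ or $P$. Give the indices $a$ independent uniform times in $[0,1]$, and reveal the values $\pi(a)$ in time order. Predict $\pi(a)$ by row $a$ of $R$, restricted to the unused letters and renormalized. Given $\pi$, $Y$ and the time $1-\tau$ of $a$, the normalizer has mean $x+\tau(1-x)$, where $x=R_{a\pi(a)}$. Entropy is at most the expected log-loss, so Jensen's inequality gives

$$H(\pi\mid Y)\le E\sum_{a,i}P_{ai}\big[-\ln R_{ai}-1+\beta(R_{ai})\big].$$

With $R=q$, (6) and (15) yield $D(S)\le\Omega$. With $R=P$, (6) yields

$$D(S)+I(S)\le E\sum_{a,i}P_{ai}\beta(P_{ai}).$$

If $P_{ai}\le e^3q_{ai}$, then $\beta(P_{ai})\le e^3\beta(q_{ai})$. Otherwise, $q_{ai}g(P_{ai}/q_{ai})\ge2P_{ai}\ge2P_{ai}\beta(P_{ai})$. The right side is therefore at most $e^3\Omega+I(S)/2$. Since $D(S)\ge0$ and $I(S)\le k\ln k$ is finite, the claim follows. $\square$

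A consequence is that every set $S$ of consecutive source letters, viewed as a count family, satisfies

$$D(S)\le C\,L(S)\ln n.\tag{16}$$

Indeed, there are at most $n^2$ letters with $\lambda_i\ge1/n$. Apply Lemma 1 and (9) to them with $j=0$ included, and then delete the points at $0$. Any other letter emits with probability $v\le\lambda_i$, and by itself has divergence $v+(1-v)\ln(1-v)\le\lambda_i^2$. These divergences sum to at most 1.

**Lemma 2.** *Let $S=(p_i)$ and $S'=(p_i')$ be families of $k$ probability densities, each bounded between positive constants on its support. If $e^{-\eta}p_i\le p_i'\le e^\eta p_i$ for all $i$, then*

$$|D(S)-D(S')|\le2e^{3+\eta}(e^\eta-1)\ln(ek)\int\max_ip_i.$$

**Proof:** Interpolate by $p_i^t=(1-t)p_i+tp_i'$, and put $h_i=\partial_t\ln p_i^t$. Then $|h_i|\le e^\eta-1$ and $\int p_i^th_i=0$. All quantities below refer to the family at time $t$. The boundedness assumption justifies differentiation under the integrals.

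Let $f$ be the density of $Y$, and let

$$\ell(Y)=\ln f(Y)-\sum_a\ln\big(\mu(Y_a)/k\big).$$

Then $D=E\ell(Y)+\ln(k!\,e^k/k^k)$. Each $Y_a$ has density $\mu/k$, so $E\,\partial_t\ell=0$. Thus

$$\partial_tD=\sum_aE\big[h_{\pi(a)}(Y_a)\,\ell(Y)\big].$$

Let $f_i$ be the density of $Y_{-a}=(Y_b)_{b\ne a}$ given $\pi(a)=i$. By Bayes' rule,

$$\frac{P_{ai}}{q_{ai}}=\frac{\mu(Y_a)\,f_i(Y_{-a})}{k\,f(Y)}.$$

Hence $\ell(Y)+\ln(P_{a\pi(a)}/q_{a\pi(a)})$ is a function of $(\pi,Y_{-a})$. Given these variables, $h_{\pi(a)}(Y_a)$ has mean zero. It follows that

$$\partial_tD=-E\sum_{a,i}h_i(Y_a)P_{ai}\ln\frac{P_{ai}}{q_{ai}}\overset{(a)}{=}-E\sum_{a,i}h_i(Y_a)\,q_{ai}\,g(P_{ai}/q_{ai}),$$

where $(a)$ uses $E[P_{ai}\mid Y_a]=q_{ai}$. Since $g\ge0$, this gives $|\partial_tD|\le(e^\eta-1)I$. Apply Lemma 1, using $p_i^t\le e^\eta p_i$, and integrate over $t$. $\square$

### 5.2 Cutting the Alphabet

For disjoint families, define the cost of the cut between them as

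$$c(S,S')=D(S)+D(S')-D(S\cup S')\ge0.$$

**Lemma 3.** *Suppose that all positions in $S$ are at most $x$, and all positions in $S'$ are at least $x$.*

*(i) If $S$ and $S'$ are sets of consecutive source letters and $x\ge2$, then $c(S,S')\le C\ln^{3/2}n$.*

*(ii) If $S\cup S'$ is a finite Gaussian lattice of spacing $d$, then $c(S,S')\le C\ln^{3/2}(2+1/d)$.*

**Proof:** Color each listed point by its family. Under the Poisson law, the colors are independent given $Y$, with probabilities proportional to the two intensities $\mu$ and $\mu'$. The chain rule gives

$$c(S,S')=M(S,S')-H(\text{colors}\mid Y),\tag{17}$$

where, since $\ln(1+v)\le\sqrt v$,

$$M(S,S')=\int\Big[\mu\ln\frac{\mu+\mu'}{\mu}+\mu'\ln\frac{\mu+\mu'}{\mu'}\Big]\le2\int\sqrt{\mu\mu'}.\tag{18}$$

Let $S_0\subset S$ and $S_0'\subset S'$ consist of the letters within distance $w$ of $x$. Reveal which points came from the other letters, together with their labels. This can only lower the entropy in (17). By independence, what remains is the corresponding entropy for $(S_0,S_0')$.

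The integrand in (18) is concave in each argument and vanishes when that argument is zero. It is therefore subadditive in each argument. Together with $c(S_0,S_0')\le D(S_0)+D(S_0')$, this gives

$$c(S,S')\le D(S_0)+D(S_0')+M(S\setminus S_0,S')+M(S_0,S'\setminus S_0').$$

For (i), take $w=2+4\sqrt{\ln n}$. The first two terms are $O(\ln^{3/2}n)$ by (16). At most $n$ letters have $\lambda_i\ge1$. The rest have total intensity at most $n/j!$, which is $en$ times that of one letter at position 2. By (8) and (18), the last two terms are $O(n^2e^{-(w-2)^2/8})=O(1)$.

For (ii), take $w=6\sqrt{\ln(2+1/d)}$. Each of $S_0,S_0'$ has at most $1+w/d$ letters, so Lemma 1 and (9) bound the first two terms as required. The last two are at most $C\sum_{l\ge w/d}l\,e^{-l^2d^2/8}=O(1)$. $\square$

### 5.3 The Universal Function

**Proof of Theorem 2:** For $0<\rho<1$, multiply each point by $\rho$ and add independent normal noise of variance $1-\rho^2$. This changes the spacing from $d$ to $\rho d$, so $\delta$ is nondecreasing.

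Cutting a long lattice into blocks of $m$ letters and applying Lemma 3(ii) gives (12). By (8), (17) and (18), each cut also costs at most $2\sum_{l\ge1}l\,e^{-l^2d^2/8}$. Since $D_1(d)=1$, this gives (13). It remains to prove (14), for which $d$ may be assumed small.

*Step 1: Passing to a circle.* Reduce the $m$ points modulo $\ell=md$, and denote the new divergence by $D^\circ$. Data processing gives $D^\circ\le D_m(d)$. Equation (6) now reads

$$D=H(\pi\mid Y)-mH(\pi(1)\mid Y_1)+m.$$

The reduction does not decrease the first entropy. It increases the second by at most $H(\lfloor Y_1/\ell\rfloor)$, which tends to zero as $m\to\infty$. Thus $D^\circ/\ell\to\delta(d)/d$.

On the circle, Poisson summation gives

$$\mu(y)=\sum_{l\in\mathbb Z}\varphi(y-ld)=d^{-1}\big(1+O(e^{-1/d^2})\big).$$

In particular, $q_i\le Cd$ everywhere once $\ell\ge1$. The matrix $W_{il}=\int p_ip_l/\mu$ is symmetric, stochastic, positive semidefinite and circulant. Its eigenvalues are

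$$\nu(\omega)=\sum_{l\in\mathbb Z}\cos(\omega ld)\int_{\mathbb R}\frac{\varphi(y)\varphi(y-ld)}{\mu(y)}\,dy=e^{-\omega^2}+O(e^{-1/d^2}),\tag{19}$$

for $\omega\in(2\pi/\ell)\mathbb Z\cap(-\pi/d,\pi/d]$. The last equality again uses Poisson summation.

*Step 2: Revealing the points.* Let $Z_i$ be the point of letter $i$, and give it an independent uniform time $T_i\in[0,1]$. Attaching such times under both laws leaves the divergence unchanged. Let $\mathcal F_t$ be the record of unlabeled points and their times up to $t$. Put $\tau=1-t$ and $\xi_i=1\{T_i\le t\}$. The intensity of the next point is $\mu(y)r_t(y)$, where

$$r_t=E[R_t\mid\mathcal F_t],\qquad R_t(y)=\frac1\tau\sum_iq_i(y)(1-\xi_i).$$

By the likelihood formula for marked point processes [18], the log-likelihood ratio against the Poisson process is $\sum_i\ln r_{T_i-}(Z_i)-\iint\mu(r_t-1)$. Taking expectations,

$$D^\circ=\int_0^1J(t)\,dt,\qquad J(t)=\int\mu\,E\,g(r_t).$$

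Let $U(t)=\int\mu\,E(r_t-1)^2$. Since $r_t\le1/\tau$, $Er_t=1$ and $g(r)\le(r-1)^2$,

$$0\le J(t)\le\min\{m\ln(1/\tau),\ U(t)\}.\tag{20}$$

For $\tau\ge d$, independence of the $\xi_i$ and the bound $q_i\le Cd$ give $E(R_t-1)^4\le C(d/\tau)^2$. The same bound holds for $r_t$ by Jensen's inequality. As $|g(r)-(r-1)^2/2|\le|r-1|^3/2$,

$$|J(t)-U(t)/2|\le C\ell\,d^{1/2}\tau^{-3/2},\qquad\tau\ge d.\tag{21}$$

*Step 3: Evaluating $U$.* Put $\hat\xi_i=E[\xi_i-t\mid\mathcal F_t]$. Then $U=\tau^{-2}E\,\hat\xi^{\mathsf T}W\hat\xi$.

For $i\ne l$, let $\Pi$ be the record up to time $t$ produced by the other letters. For any bounded function $F$ of the record,

$$E\big[F\,\xi_i(1-\xi_l)\,q_l(Z_i)\big]=\tau\int_0^t\!\!\int\frac{p_i(y)p_l(y)}{\mu(y)}\,E\,F\big(\Pi\cup\{(t',y)\}\big)\,dy\,dt'.$$

The right side is symmetric in $i$ and $l$. Thus, for any vector $v$,

$$\Xi=\sum_{i,l}(v_i-v_l)\,\xi_i(1-\xi_l)\,q_l(Z_i)\quad\text{satisfies}\quad E[\Xi\mid\mathcal F_t]=0.$$

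Take $v$ to be a real unit eigenvector of $W$ with eigenvalue $\nu$, and put $\bar v=\sum_lv_lq_l$. Substitute $1-\xi_l=\tau-(\xi_l-t)$. The sum $\sum_{i,l}(v_i-v_l)(\xi_i-t)(\xi_l-t)W_{il}$ vanishes by antisymmetry, and $\sum_iv_i=\nu\sum_iv_i$. Therefore

$$\Xi=(1-t\nu)\sum_iv_i(\xi_i-t)-\tau\Lambda-Q,$$

where

$$\Lambda=\sum_i\big(\xi_i\bar v(Z_i)-t\nu v_i\big),\qquad Q=\sum_{i\ne l}(v_i-v_l)\,\xi_i(\xi_l-t)\big(q_l(Z_i)-W_{il}\big).$$

The variable $\Lambda$ is $\mathcal F_t$-measurable. It is a sum of independent centered terms, with $E\Lambda^2=t\nu(1-t\nu)$.

Each term of $Q$ has mean zero given the data of any one letter, so $E\Lambda Q=0$. Terms of $Q$ with different $i$ are orthogonal given $\xi$. Terms with the same $i$ are orthogonal because of the factor $\xi_l-t$. Since $Eq_l(Z_i)^2\le Cd\,W_{il}$,

$$EQ^2\le Cd\tau\sum_{i,l}(v_i-v_l)^2W_{il}=2Cd\tau(1-\nu).$$

Conditioning $\Xi$ on $\mathcal F_t$ gives $(1-t\nu)\langle v,\hat\xi\rangle=\tau\Lambda+E[Q\mid\mathcal F_t]$, and the two terms on the right are orthogonal. Summing over an orthonormal eigenbasis and using $1-\nu\le1-t\nu$,

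$$U(t)=\sum_\nu\frac{t\nu^2}{1-t\nu}+O\Big(\frac d\tau\sum_\nu\frac{\nu}{1-t\nu}\Big).$$

By (19), these sums divided by $\ell$ are Riemann sums. For $\tau\ge d^{3/2}$ the exponentially small error in (19) is negligible. For all large $m$, uniformly in this range,

$$\frac{U(t)}\ell=u(t)+O(d\,\tau^{-3/2}),\tag{22}$$

where

$$u(t)=\frac1{2\pi}\int_{\mathbb R}\frac{te^{-2\omega^2}}{1-te^{-\omega^2}}\,d\omega=\sum_{h\ge2}\frac{t^{h-1}}{2\sqrt{\pi h}}\le C\tau^{-1/2}.$$

*Step 4: Integration.* Termwise integration gives $\frac12\int_0^1u(t)\,dt=c_*$. The integral of $J/\ell$ splits into three ranges.

- On $\tau\ge d^{1/2}$, it is $c_*+O(d^{1/4})$, by (21) and (22).
- On $d^{3/2}\le\tau<d^{1/2}$, it is $O(d^{1/4})$, by (20) and (22).
- On $\tau<d^{3/2}$, it is $O(d^{1/2}\ln(1/d))$, by (20).

Letting $m\to\infty$ proves (14). $\square$

### 5.4 Comparison with a Lattice

**Lemma 4.** *Let $S$ have $m\le n$ letters whose gaps are all within a factor $e^\varepsilon$ of $d>0$, where $\varepsilon\le1/\ln n$. If $S$ is a count family with smallest position $z_S\ge\ln^2n$, then*

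$$|D(S)-D_m(d)|\le C\Big(\varepsilon+\frac{\sqrt{\ln n}}{z_S}\Big)L(S)\ln^2n+1.$$

*If $S$ is a Gaussian family, the bound holds without the term involving $z_S$.*

**Proof:** Number the letters by increasing position. In the count case, replace each point $j$ by $2\sqrt{j+\upsilon}$, with $\upsilon$ independent and uniform on $(0,1)$. The count can be recovered, so $D$ is unchanged. The new density of letter $i$ at $y$ is $(y/2)\,p_i(\lfloor y^2/4\rfloor)$.

Let $w=C_0\sqrt{\ln n}$, with $C_0$ a large absolute constant. By Stirling's formula, this density at $y=z_i+x$ equals

$$\varphi(x)\exp\big(O(w^3/z_S)\big),\qquad|x|\le3w.$$

Next apply the increasing piecewise linear map that sends $z_i$ to $id$ and has slope 1 outside $[z_1,z_m]$. This also leaves $D$ unchanged. All slopes lie in $[e^{-\varepsilon},e^\varepsilon]$. For $|x|\le w$, the density of letter $i$ at $id+x$ is now

$$\varphi(x)\exp\big(O(\varepsilon w^2+w^3/z_S)\big).$$

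Condition both this density and $\varphi(\cdot-id)$ on $[id-w,id+w]$. By Poisson and Gaussian tail bounds, each discarded probability, including that of a zero count, is at most $n^{-10}$. By (7), both divergences change by $o(1)$.

The conditioned families satisfy Lemma 2 with $\eta=O(\varepsilon w^2+w^3/z_S)=O(1)$. By (9), the integral of the maximum density of the lattice family is $O(L(S))$. This proves the bound. In the Gaussian case, the Stirling step is omitted. $\square$

### 5.5 Fixed Block Length

Let $D_\theta(t)$ be the divergence of the count family with means $t\theta_i$.

**Lemma 5.** *For every source,*

$$H_\theta(\Psi^n)=A_\theta(n)-D_\theta(n)+O\big(\sqrt L\,\ln n+\ln^2n\big).$$

**Proof:** *Step 1: Poisson length.* Let $N\sim\mathrm{Poi}(t)$, and let $\Phi_j$ be the number of letters that occur $j$ times in $X^N$. Given $\Phi$, the pattern is uniform over $N!/\prod_j(j!^{\Phi_j}\Phi_j!)$ possibilities. With $\mu_j=E\Phi_j$,

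$$D_\theta(t)=-H(\Phi)+\sum_{j\ge1}\big(\mu_j-\mu_j\ln\mu_j+E\ln\Phi_j!\big).$$

Since $H(N)=t-t\ln t+E\ln N!$, it follows that

$$H_\theta(\Psi^N\mid N)=A_\theta(t)-D_\theta(t).\tag{23}$$

*Step 2: Curvature of $A_\theta$.* The series (4) can be differentiated termwise, because $p_1(j)\le\mu_j\le t^j/j!$. This gives

$$A_\theta''(t)=\frac1t-\sum_j\frac{(\mu_j')^2}{\mu_j}-\sum_j\mu_j''\ln j!-\sum_j\mu_j''\ln\mu_j.$$

By Cauchy–Schwarz, the first sum is at most the total Fisher information $\sum_i\theta_i/t=1/t$. The second equals $\sum_i\theta_i^2E\ln\frac{N_i+2}{N_i+1}\le1/t$, where now $N_i\sim\mathrm{Poi}(t\theta_i)$.

For the third sum, a Poisson law $p$ of mean $\lambda$ satisfies

$$\sum_j\frac{(\partial_\lambda^2p(j))^2}{p(j)}=\frac2{\lambda^2},\qquad\sum_jp(j)\ln^2p(j)\le C\ln^2(2+\lambda).$$

The inequality follows by separating the terms with $p(j)<(j+2)^{-4}$. Since $p_i(j)\le\mu_j\le t$, Cauchy–Schwarz bounds the contribution of letter $i$ by $C\theta_i(\ln t)/t$. Hence, for $t\ge2$,

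$$A_\theta''(t)\ge-C(\ln t)/t.\tag{24}$$

*Step 3: A concave sequence.* Assign every letter an independent uniform label from a set of size $n^6$. Let $F(m)$ be the entropy of the sequence of labels of $X_1,\dots,X_m$. The label process is stationary, so the linear interpolation of $F$ is concave, with slopes in $[0,6\ln n]$.

Given its pattern, the label sequence is uniform. Its pattern differs from $\Psi^m$ with probability at most $m^2/n^6$. Let $K_m$ be the number of distinct letters in $X^m$. Fano's inequality gives, for $m\le4n$,

$$F(m)=H_\theta(\Psi^m)+6\,EK_m\ln n+O(1).\tag{25}$$

Put $\tilde F(t)=EF(N)$ and $\tilde K(t)=\sum_i(1-e^{-t\theta_i})$. For $n/2\le t\le3n/2$, the values $N>4n$ contribute an exponentially small amount. By (23) and (25),

$$\tilde F(t)=A_\theta(t)-D_\theta(t)+6\tilde K(t)\ln n+O(1).\tag{26}$$

On this range, $\tilde K''\ge-1/t$ and, by (16), $0\le D_\theta(t)\le CL\ln n$. Take $h=\sqrt n\,\max(\ln n,\sqrt L)$, which is at most $n/2$. Then (24) and (26) give

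$$\Delta:=2\tilde F(n)-\tilde F(n+h)-\tilde F(n-h)\le C(h^2/n)\ln n.$$

*Step 4: Removing the Poisson length.* Let $x=F(n)-\tilde F(n)\ge0$, and take $N\sim\mathrm{Poi}(n)$. On $[n-h,n]$ and on $[n,n+h]$, bound $F$ below by its chords. The event $|N-n|>h$ contributes $o(1)$, because $h\ge\sqrt n\ln n$. Since $E(N-n)_+=E(n-N)_+\le\sqrt n/2$,

$$x\le\frac{\sqrt n}{2h}\big[2F(n)-F(n+h)-F(n-h)\big]+o(1)\overset{(a)}{\le}\frac{\sqrt n}{2h}(2x+\Delta)+o(1),$$

where $(a)$ uses $F\ge\tilde F$. Thus $x=O((\sqrt L+\ln n)\ln n)$. Finally,

$$0\le EK_n-\tilde K(n)\le\sum_in\theta_i^2e^{-n\theta_i}\le1.$$

Combining (25) and (26) at $n$ proves the lemma. $\square$

### 5.6 Summation over Blocks

**Proof of Theorem 1:** By Lemma 5, it suffices to compare $D_\theta(n)$ with $\sum_i\delta(d_i)$. Put $\varepsilon=\sqrt{V/L}$. Both quantities are $O(L\ln n)$ by (16) and Theorem 2. This settles the case $\varepsilon>1/\ln n$, so assume $\varepsilon\le1/\ln n$.

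First cut off the letters with $z_i<\ln^2n$. Their divergence, their terms $\delta(d_i)$ and the cost of this cut total $O(\ln^3n)$. At most $n$ letters remain.

Scan the remaining letters in order. Cut at a gap whenever its value of $\ln\bar d_i$ differs by more than $\varepsilon$ from that of the first gap in the current block. Each such cut uses a separate part of the sum defining $V$, of size at least $\varepsilon$. Cut also whenever the positions cross a power of 2. The number of blocks is

$$r=O(V/\varepsilon+\ln n).$$

By Lemma 3(i), $D_\theta(n)$ equals the sum of the block divergences up to $O(r\ln^{3/2}n+\ln^3n)$. The gaps at the cuts contribute at most $r$ to $\sum_i\delta(d_i)$.

We claim that each block $S$ satisfies

$$\Big|D(S)-\sum_{\text{gaps in }S}\delta(d_i)\Big|\le C\Big(\varepsilon+\frac{\sqrt{\ln n}}{z_S}\Big)\big(L(S)-1\big)\ln^2n+C\ln^{3/2}n.\tag{27}$$

If $S$ is a single letter, or has a gap below $n^{-2}$, its span is $O(1/n)$. Then (27) follows from (16) and Theorem 2.

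Otherwise, let $S$ have $m$ letters and first gap $d\ge n^{-2}$. Lemma 4 and (12) show that $|D(S)-m\delta(d)|$ obeys the bound in (27). For each gap $d_i$ of $S$, apply the Gaussian case of Lemma 4 to a lattice of $n$ letters with spacing $d_i$. With (12), this gives

$$|\delta(d_i)-\delta(d)|\le C\varepsilon\min(1,d)\ln^2n+Cn^{-1}\ln^{3/2}n.$$

Summing over the $m-1$ gaps proves (27).

Now $\sum_S(L(S)-1)\le L$. Also $\sum_S(L(S)-1)/z_S=O(\ln n)$, because each dyadic interval of positions contributes at most 1. The total error is therefore

$$O\Big(\varepsilon L\ln^2n+\frac V\varepsilon\ln^{3/2}n+\ln^{7/2}n\Big),$$

which is within the bound in (11). $\square$

**Proof of Corollary 1:** Write $d_i=4n(\theta_i-\theta_{i+1})/(z_i+z_{i+1})$. For the gaps that enter $V$, the denominator is monotone and lies in $[4,4\sqrt n]$. Replacing $\theta_i-\theta_{i+1}$ by its maximum with $n^{-3}$ does not change $\bar d_i$. The modified differences are monotone and lie in $[n^{-3},1]$. Hence $V\le1+\frac72\ln n$. The last bound follows from $L\le1+3n^{1/3}$. $\square$

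To see that roughness matters, place two letters at each of the positions $d,2d,\dots,md$. For large $n$, one can choose $d\in[10,11]$ and $m=\Theta(n^{1/3})$ so that the means sum to $n$. By (6) and (7), the divergence of a pair tends to $2-\ln2$ as its position grows. By (8), (17) and (18), each cut between pairs costs less than $0.001$. Thus $D_\theta(n)\ge1.3m$ for large $n$, while $\sum_i\delta(d_i)\le m$. By Lemma 5, the error in (11) is then at least a constant times $n^{1/3}$.

## 6 Monotonic Distributions - Proofs

Each distribution below is convex, so Corollary 1 applies.

### 6.1 The Slowly Decaying Distribution

**Proof of Theorem 3:** Let $b=(3^{1+\gamma}cn/\ln^{1+\gamma}n)^{1/3}$. Differentiating the expression for $z_i$ gives $d_i=(1+o(1))(b/i)^{3/2}$, uniformly for $i/b$ in compact subsets of $(0,\infty)$. The indices $i\le\varepsilon b$ contribute at most $\varepsilon b$ to $\sum_i\delta(d_i)$. Those with $i\ge b/\varepsilon$ contribute $O(z_{\lceil b/\varepsilon\rceil})=O(\sqrt\varepsilon\,b)$.

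Since $\delta$ is monotone, the remaining terms, divided by $b$, form a convergent Riemann sum. Let $n\to\infty$ and then $\varepsilon\to0$. The error in Corollary 1 is $o(b)$. $\square$

### 6.2 The Zipf Distribution

**Proof of Theorem 4:** Write $a=a_n$, $b=b_n$ and $\lambda(u)=(a/u)^s$, so that $\lambda_i=\lambda(i)$. The gap $d_i$ lies between $(b/(i+1))^{1+s/2}$ and $(b/i)^{1+s/2}$. Hence $L=O(b)$, and monotonicity of $\delta$ gives

$$\sum_i\delta(d_i)=b\int_0^\infty\delta(u^{-1-s/2})\,du+O(1).\tag{28}$$

The error in Corollary 1 is $o(b)$. It remains to evaluate (5).

Let $p_\lambda$ denote the Poisson law of mean $\lambda$. Then $\int_0^\infty p_{\lambda(u)}(j)\,du=aw_j$. The integrand is unimodal, with maximum at most $(2\pi j)^{-1/2}$. Therefore

$$|\mu_j-aw_j|\le j^{-1/2},\qquad\sqrt j\,aw_j=\Theta\big((b/\sqrt j)^{1+2\alpha}\big).\tag{29}$$

The right side of (5) equals $\sum_i f(\lambda_i)+R$, where

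$$f(\lambda)=H(p_\lambda)+\sum_{j\ge1}p_\lambda(j)\ln\frac{aw_j}e,\qquad R=\sum_{j\ge1}\mu_j\ln\frac{\mu_j}{aw_j}.$$

The function $f$ is the sum of $H(p_\lambda)$, $(1-e^{-\lambda})\ln(aw_1/e)$ and $\sum_{j\ge1}p_\lambda(j)\ln(w_j/w_1)$. Each of these is monotone in $\lambda$, the last because $w_j$ decreases. Each is $O(\ln n)$ on $(0,n]$. Also $\int_0^1|f(\lambda(u))|\,du=O(\ln n)$. Thus

$$\sum_if(\lambda_i)=\int_0^\infty f(\lambda(u))\,du+O(\ln n)\overset{(a)}{=}a\big[\Gamma(1-\alpha)\ln a+B_s\big]+O(\ln n).\tag{30}$$

Step $(a)$ uses $\sum_jw_j=\Gamma(1-\alpha)$ and the gamma integrals

$$-\int_0^\infty p_\lambda(j)\ln p_\lambda(j)\,\frac{\alpha\,d\lambda}{\lambda^{1+\alpha}}=w_j\Big[j-\alpha-j\frac{\Gamma'(j-\alpha)}{\Gamma(j-\alpha)}+\ln j!\Big],\qquad j\ge1.$$

For $j=0$ the left side equals $\alpha\Gamma(1-\alpha)$.

To evaluate $R$, fix a small $\varepsilon>0$ and consider three ranges of $j$.

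For $\sqrt j<\varepsilon b$, each term is $O(j^{-1/2})$ by (29). These terms sum to $O(\varepsilon b)$.

For $\sqrt j>b/\varepsilon$, each term lies between $-aw_j$ and $C\mu_j\ln(\sqrt j/b)$. Poisson tails increase with the mean, so

$$\sum_{\sqrt j\ge x}\mu_j\le\sum_{\sqrt j\ge x}aw_j=O(ax^{-2\alpha}).$$

These terms therefore sum to $O(b\,\varepsilon^{2\alpha}\ln(1/\varepsilon))$.

In the middle range, let $z_i$ be within bounded distance of $2\sqrt j$. The gaps near $z_i$ equal $d_i+o(1)$, and they are bounded above and away from zero. The local limit theorem gives, uniformly,

$$\sqrt j\,\mu_j=\sum_{l\in\mathbb Z}\varphi\big(2\sqrt j-z_i-ld_i\big)+o(1),\qquad\sqrt j\,aw_j=\frac1{d_i}+o(1).$$

Distant letters are controlled here by

$$p_\lambda(j)\le j^{-1/2}e^{-(\sqrt j-\sqrt\lambda)^2},\tag{31}$$

which follows from Stirling's formula and $g(r)\ge(\sqrt r-1)^2$. The function $\ln(\mu_j/(aw_j))$ is bounded on this range, and $2\sqrt{N_i}-z_i$ is asymptotically standard normal. A letter $i\sim ub$ whose position is interior to the range thus contributes $\sigma(u^{-1-s/2})+o(1)$ to $R$. By (31), the edges of the range contribute $o(b)$.

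Letting $n\to\infty$ and then $\varepsilon\to0$ gives $R/b\to\int_0^\infty\sigma(u^{-1-s/2})\,du$. Together with (28) and (30), this proves the theorem. $\square$

### 6.3 The Linear Distribution

**Proof of Theorem 5:** Put $a=2n/k^2$ and $\ell=\sqrt{ka}=\sqrt{2n/k}$, so that $\lambda_i=(i-\frac12)a$. The assumptions give $a\to\infty$, $a/\ell\to0$ and $\ell\ge n^{1/4}$. Since $L=O(\ell)$, the error in Corollary 1 is $o(\ell)$.

The $i$th gap is $O(\sqrt{a/i})$, and the gaps sum to $(2+o(1))\ell$. By (14),

$$\sum_i\delta(d_i)=(2c_*+o(1))\ell+O(a^{5/8}k^{3/8})=\big(\zeta(3/2)-1+o(1)\big)\sqrt{\frac n{2\pi k}}.\tag{32}$$

Next consider (5). Since $H(p_\lambda)=\frac12\ln(2\pi e\lambda)+O(1/\lambda)$ for $\lambda\ge1$,

$$\sum_iH(N_i)=\frac k2\ln(2\pi ak)+O(\ln n).$$

Put $\chi_j=a\mu_j$. Since $\sum_{j\ge1}\mu_j=k-O(e^{-a/2})$,

$$nH_\theta(X)-A_\theta(n)=\frac k2\ln\frac{2\pi k}a-k+\frac1a\sum_{j\ge1}\chi_j\ln\chi_j+O(\ln n).\tag{33}$$

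It suffices to show that the last sum is $o(a\ell)$.

For $j>\ell^2$, summing (31) over the letters gives $\chi_j\le Ce^{-(\sqrt j-\ell)^2}$. Hence $\sum_{j>\ell^2}\chi_j(1+|\ln\chi_j|)=O(\ell)$. As $\sum_j\chi_j=\ell^2+O(1)$, it also follows that $\sum_{j\le\ell^2}(\chi_j-1)=O(\ell)$.

For $j\le\ell^2$, comparing the sum defining $\mu_j$ with an integral, as in (29), gives

$$|\chi_j-1|\le aj^{-1/2}+P\big(\mathrm{Poi}(\ell^2)\le j\big).$$

Since $g(r)\le C|r-1|^{3/2}$,

$$\sum_{j\le\ell^2}g(\chi_j)=O\big(a^{3/2}\ell^{1/2}+\ell\big)=o(a\ell).$$

The identity $\chi\ln\chi=g(\chi)+\chi-1$ now gives the required estimate. Substituting $2\pi k/a=\pi k^3/n$ in (33) and adding (32) completes the proof. $\square$

## 7 Summary and Conclusions

The pattern entropy of every convex or concave i.i.d. source was determined to within $O(n^{1/6}\ln^{5/2}n)$. The correction to the mean-field series, which can be of order $n^{1/3}$, is a sum of one universal function over consecutive gaps. The slope of this function at zero was evaluated exactly. Three-term expansions followed for Zipf distributions and for linear distributions with $n^{1/3}\ll k\ll n^{1/2}$.

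For general sources, the error bound grows with the roughness of the gaps, and some such dependence is unavoidable. For the geometric distribution, the entire entropy decrease is smaller than the error term in (11), so the bounds of [6] are not improved here. No closed form was found for $\delta$ at intermediate gaps, and it remains open whether the error in (1) can be reduced to a power of $\ln n$.

## References

[1] J. Åberg, Y. M. Shtarkov and B. J. M. Smeets, "Multialphabet coding with separate alphabet description," *Proc. Compression and Complexity of Sequences*, 1997.

[2] A. Orlitsky, N. P. Santhanam and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[3] G. M. Gemelos and T. Weissman, "On the entropy rate of pattern processes," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[4] A. Orlitsky, N. P. Santhanam, K. Viswanathan and J. Zhang, "Limit results on pattern entropy," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

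[5] G. I. Shamir, "Patterns of i.i.d. sequences and their entropy - Part I: General bounds," arXiv:cs/0605046.

[6] G. I. Shamir, "Patterns of i.i.d. sequences and their entropy - Part II: Bounds for some distributions," arXiv:0711.2102.

[7] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[8] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584.

[9] Y. Han, J. Niles-Weed, Y. Shen and Y. Wu, "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355.

[10] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," *J. Stat. Comput. Simul.*, vol. 84, 2014.

[11] Z. Fan, T. L. H. Wee and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," arXiv:2603.08542.

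[12] J. O. Woo, "The geometry of correspondence entropy in Poisson displacement channels," arXiv:2612.16082.

[13] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[14] B. Cuckler and J. Kahn, "Entropy bounds for perfect matchings and Hamiltonian cycles," *Combinatorica*, vol. 29, 2009.

[15] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," *Proc. IEEE Symp. Foundations of Computer Science*, 2019.

[16] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.

[17] J. S. Dyer and A. B. Owen, "Correct ordering in the Zipf–Poisson ensemble," *J. Amer. Statist. Assoc.*, vol. 107, 2012.

[18] J. Jacod, "Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales," *Z. Wahrsch. Verw. Gebiete*, vol. 31, 1975.
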